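# The Degree of Polynomial Embeddings in Kernel Discriminant Analysis of Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel discriminant analysis, the population discriminant for the Gaussian kernel can be approximated by polynomial discriminants, which see the classes only through their moments. We study how large the degree $N$ must be when both classes are log-concave in $\mathbb R^p$. We construct two isotropic log-concave classes, whose log-densities have bounded Hessians, that share all moments up to degree $N$ and have Bayes error at most $\exp(-cp/\log^4N)$. The polynomial discriminants of two almost perfectly separable classes can therefore be constant up to degree $\exp(cp^{1/4})$. We also prove that this example is nearly the worst possible. Over standardized log-concave classes with a fixed Hessian bound, the largest squared distance between the polynomial and Gaussian discriminants is of order $\min\{1,p/\log^4N\}$, up to a factor $\log^8(2p)$. For classes with independent coordinates and Lipschitz marginal log-densities, the critical exponent $1/4$ becomes $1/3$. For arbitrary log-concave classes, we show that it lies between $1/3$ and $1$.

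## 1 Introduction

A kernel turns a linear method into a nonlinear one by replacing the original variables with a richer set of features. Applied to Fisher's criterion, this gives kernel discriminant analysis (KDA), which seeks a real-valued embedding with the largest ratio of between-class to within-class variation (Mika et al. 1999, Baudat and Anouar 2000).

Kim, Lee and Liang (2020) analyzed KDA at the population level. They showed that the discriminant for the inhomogeneous polynomial kernel of degree $N$ is determined by the class differences in the moments up to degree $N$, together with a pooled covariance matrix. They obtained the same discriminant by truncating a Hermite expansion of the Gaussian kernel. They therefore proposed approximating the Gaussian discriminant by raising $N$ until the optimal ratio $\lambda_N$ levels off. Their illustrations use bivariate normal classes and $N=14$, and no rate of approximation is given.

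This paper asks what can be guaranteed about that approximation. Some restriction on the classes is necessary, since Gaussian quadrature matches any finite number of moments of a normal distribution with a discrete one. We assume that both classes are log-concave. This includes normal classes, and it excludes heavy tails, several modes and moment indeterminacy.

Related questions have been studied for a single distribution and a prescribed target function. Polynomial approximation under the two-sided exponential weight converges at a logarithmic rate (Freud, Giroux and Rahman 1978, Lubinsky 2006). Bizeul and Klartag (2025a) sharpened this result and extended it to products of that weight, where their bound for Lipschitz targets depends on the dimension only through $\log\log p$. Bizeul and Klartag (2025b) consider other log-concave measures, and the preprint arXiv:2612.44755 obtains the Gaussian rate under strong log-concavity. For pairs of distributions, Boedihardjo and Xie (2026) study mixture and separation of log-concave measures through constructions that fit the first two moments. The preprint arXiv:2612.27425 shows, for a class with Lipschitz scores and Gaussian-type tails, that $N$ matching moments force a Wasserstein distance of order at most $(p/N^3)^{1/2}$.

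The problem in KDA differs from these in two ways. The target is determined by the two densities, so a difficult target must be compatible with the log-concavity of both. Also, the error is measured under their mixture, which need not be log-concave.

Let $\delta_N$ be the squared distance between the normalized polynomial and Gaussian discriminants. Our main result is that, over standardized log-concave classes whose log-densities have Hessians bounded by $L\ge3$,

$$
c\min\Big\{1,\frac{p}{\log^4N}\Big\}\ \le\ \sup\delta_N\ \le\ CL^4\,\frac{p\log^8(2p)}{\log^4N}
$$

for all $p\ge1$ and $N\ge2$. In every fixed dimension, the worst-case rate is thus exactly $1/\log^4N$. The table shows the degree needed for a fixed accuracy as the dimension grows, with constants omitted.

| Log-concave classes | Necessary $\log N$ | Sufficient $\log N$ |
|---|---|---|
| Log-densities with bounded Hessians | $p^{1/4}$ | $p^{1/4}\log^2p$ |
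| Independent coordinates with Lipschitz log-densities | $p^{1/3}$ | $p^{1/3}\log^2p$ |
| Arbitrary | $p^{1/3}$ | $p\log^2p$ |

Where does the exponent $1/4$ come from? Under exponential tails, polynomials of degree $N$ miss oscillations of frequency $b$ once $b$ exceeds a multiple of $\log N$. Log-concavity permits such an oscillation if its amplitude is of order $b^{-2}$. Each coordinate then carries information of order $b^{-4}$ about the class, and $p$ coordinates separate the classes when $p\gg b^4$. The upper bound shows that dependence between coordinates cannot do substantially more. The same exponent occurs in the maximal Gaussian surface area of convex sets (Ball 1993, Nazarov 2003).

Section 2 defines the discriminants and the families of classes. Section 3 proves the two main bounds, and Section 4 treats densities that are not smooth. Section 5 discusses the implications and the remaining gaps.

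## 2 Preliminaries

This section expresses the approximation error through Fisher's ratio and collects the facts on log-concave distributions that we need. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Numbered constants are fixed, and other subscripts indicate dependence on parameters. We write $|\cdot|$ for the Euclidean norm, $\gamma_s$ for the density of $N_p(0,sI)$, and $Z$ for a standard normal vector independent of the data.

### 2.1 Population Discriminants

Let two equally likely classes have densities $g_1$ and $g_2$ on $\mathbb R^p$, and let $\mathbb E_l$ denote expectation under class $l$. Let $X$ follow the mixture $\mathbb P$, let $Y$ be the indicator of class 1, and write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$. KDA maximizes the Rayleigh quotient

$$
R(f)=\frac{(\mathbb E_1f-\mathbb E_2f)^2}{\tfrac12\operatorname{Var}_1f+\tfrac12\operatorname{Var}_2f},
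$$

with $0/0=0$. Let $\lambda_N$ be its maximum over the space $\mathcal P_N$ of polynomials of total degree at most $N$. Let $\lambda_\infty$ be its supremum over the reproducing kernel Hilbert space of a Gaussian kernel.

We use the classical link between Fisher's criterion and least squares (see Hastie, Tibshirani and Buja 1994). Since $\operatorname{Cov}(Y,f)=(\mathbb E_1f-\mathbb E_2f)/4$, splitting $\operatorname{Var}f$ into its within-class and between-class parts gives

$$
\min_{a_0,a_1}\mathbb E\{Y-a_0-a_1f(X)\}^2=\frac1{4+R(f)}.
$$

Let $\eta=g_1/(g_1+g_2)$ be the posterior probability of class 1. Up to location and scale, the polynomial discriminant is then the orthogonal projection $f_N$ of $\eta$ onto $\mathcal P_N$.

The Gaussian kernel space is dense in $L^2(\mathbb P)$ for every bandwidth (Steinwart and Christmann 2008, Theorem 4.63). Hence $1/(4+\lambda_\infty)=\mathbb E[\eta(1-\eta)]$, and every maximizing sequence in that space converges to $\eta$ after normalization. We therefore call $\eta$ the Gaussian discriminant, and we measure the approximation error by

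$$
\delta_N=\|f_N-\eta\|^2=\frac1{4+\lambda_N}-\frac1{4+\lambda_\infty}. \tag{1}
$$

This quantity lies in $[0,1/4]$, is nonincreasing in $N$, and is invariant under invertible affine maps of the data. The error rate of the rule that thresholds $f_N$ at $1/2$ exceeds the Bayes error by at most $2\sqrt{\delta_N}$ (Devroye, Györfi and Lugosi 1996, Theorem 2.2).

For lower bounds we use the affinity $\rho=\int\sqrt{g_1g_2}$. It satisfies

$$
\text{Bayes error}=\frac12\int\min(g_1,g_2)\le\frac\rho2,
\qquad
\frac1{4+\lambda_\infty}=\int\frac{g_1g_2}{2(g_1+g_2)}\le\frac\rho4. \tag{2}
$$

### 2.2 Log-Concave Classes

We assume that $g_l=e^{-V_l}$, where $V_l:\mathbb R^p\to(-\infty,\infty]$ is convex. Call the pair *standardized* if $\mathbb E_l[XX^T]\preceq I$ for $l=1,2$. Every pair can be standardized by an affine map that gives the mixture mean zero and covariance $I/2$. We consider three families:

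- $\mathcal S_p(L)$ consists of the standardized pairs with $V_l\in C^2(\mathbb R^p)$ and $0\preceq\nabla^2V_l\preceq LI$.
- $\mathcal I_p(L)$ consists of the standardized pairs with $V_l(x)=\sum_iV_{li}(x_i)$, where each $V_{li}$ is convex and $L$-Lipschitz on $\mathbb R$.
- $\mathcal A_p$ consists of all pairs of log-concave densities.

After a shift and a change of scale, the two scenarios of Kim, Lee and Liang (2020) belong to $\mathcal S_2(3)$ and $\mathcal S_2(10)$. For a family $\mathcal C$ and $0<\varepsilon<1/4$, let $N_\varepsilon(\mathcal C)$ be the least $N$ such that $\delta_N\le\varepsilon$ for every pair in $\mathcal C$.

Linear images and convolutions of log-concave distributions are log-concave (Prékopa 1973). A real log-concave random variable $W$ satisfies

$$
(\mathbb E|W|^k)^{1/k}\le C\,\frac kq\,(\mathbb E|W|^q)^{1/q}\qquad(k\ge q\ge1), \tag{3}
$$

$$
\Pr(|W|\le r)\le Cr\,(\mathbb EW^2)^{-1/2}\qquad(r>0). \tag{4}
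$$

Inequality (3) goes back to Berwald and Borell; see Milman (2015, (1.1)). Inequality (4) is the linear case of Carbery and Wright (2001).

We also use a mean-width estimate of Milman (2015, Theorem 1.3 and (2.8)). If $X$ is a centered log-concave vector in $\mathbb R^p$ with covariance at most $I$, and $H(\xi)=(\mathbb E|\xi^TX|^p)^{1/p}$, then

$$
\mathbb EH(Z)\le Cp\log^2(2p). \tag{5}
$$

## 3 Polynomial Discriminants for Smooth Log-Concave Classes

Section 3.1 constructs classes that polynomial discriminants cannot distinguish, and Section 3.2 derives the corresponding upper bound. Here and in Section 4, each result is stated at the end of the derivation that proves it. We assume $N\ge2$.

### 3.1 Classes with Matching Moments

We first perturb a univariate density without changing its low-order moments, and then take products.

#### 3.1.1 One-Dimensional Setting

Let $\varphi(x)=\{2\cosh(\pi x/2)\}^{-1}$ be the hyperbolic secant density, which has mean zero and variance one. Since $(-\log\varphi)''=(\pi^2/4)\cosh^{-2}(\pi x/2)$,

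$$
2e^{-\pi|x|}\le(-\log\varphi)''(x)\le\tfrac52. \tag{6}
$$

The perturbation uses the conformal map $\tanh$ from a strip to the unit disk, which also underlies the analysis of this weight by Bizeul and Klartag (2025a). Recall that $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$ and $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$. These identities give

$$
|\tanh(\xi/8)|\le1,\qquad|1-\tanh^2(\xi/8)|\le4e^{-|\operatorname{Re}\xi|/4}
\qquad\text{for }|\operatorname{Im}\xi|\le2\pi. \tag{7}
$$

Put $b=4\log(8N)$, and define a real even function $v$ by its Fourier transform:

$$
\hat v(\xi)=\int e^{i\xi x}v(x)\,dx=\tanh^{2N}(\xi/8)\,\big\{e^{-(\xi-b)^2}+e^{-(\xi+b)^2}\big\}.
$$

In the inversion formula for $v^{(j)}(x)$, move the contour to $\operatorname{Im}\xi=-2\pi\operatorname{sign}x$. By (7), we get $|v^{(j)}(x)|\le Cb^je^{-2\pi|x|}$ for $j=0,1,2$. Thus $u=v/\varphi$ satisfies

$$
|u^{(j)}(x)|\le Cb^je^{-3\pi|x|/2},\qquad j=0,1,2. \tag{8}
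$$

The transform $\hat v$ has a zero of order $2N$ at the origin, and $\tanh(b/8)\ge1-1/(4N)$. Therefore

$$
\int x^kv(x)\,dx=0\quad(0\le k<2N),\qquad\int v(x)\cos(bx)\,dx=\hat v(b)\ge\tfrac12. \tag{9}
$$

Now let $\varphi_\pm=\varphi(1\pm au)$ with $a=c_1/b^2$. By (8), we can fix $c_1>0$ so small that $|au|\le1/2$ and

$$
\big|\{\log(1\pm au)\}''\big|\le2a|u''|+4a^2|u'|^2\le\tfrac12e^{-\pi|x|}.
$$

Together with (6), this gives $0<(-\log\varphi_\pm)''\le3$. By (9), $\varphi_+$ and $\varphi_-$ are probability densities with mean zero, variance one and the same moments up to degree $N$. Moreover, $\int u^2\varphi\ge(\int|v|)^2\ge1/4$, so

$$
\int\sqrt{\varphi_+\varphi_-}=\int\varphi\sqrt{1-a^2u^2}\le1-\frac{a^2}8. \tag{10}
$$

#### 3.1.2 Multi-Dimensional Setting

Take $g_1(x)=\prod_i\varphi_+(x_i)$ and $g_2(x)=\prod_i\varphi_-(x_i)$. Both classes have mean zero and covariance $I$, and the pair belongs to $\mathcal S_p(3)$. Every monomial of degree at most $N$ has the same mean in the two classes, so $\lambda_N=0$ and $f_N\equiv1/2$. On the other hand, (10) gives

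$$
\rho\le e^{-pa^2/8}\le\exp(-cp/\log^4N).
$$

By (1) and (2), it follows that $\delta_N\ge(1-\rho)/4$.

The class difference is visible to a simple combination of Fourier features. Let $F(x)=\sum_i\cos(bx_i)$. By (9), $\mathbb E_1F-\mathbb E_2F=2pa\hat v(b)\ge pa$, while each class variance is at most $p$. Hence $R(F)\ge pa^2$.

There is even a good polynomial classifier of moderate degree. By Hoeffding's inequality, $F$ is within $pa/4$ of its class mean except with probability $2e^{-pa^2/32}$. Under either class, $\max_i|X_i|\le2\log(2p)$ except with probability $C/p$. On this cube, replace each cosine by its Taylor polynomial of degree less than $k=\lceil Cb\log(2p)\rceil$. For $C$ large enough, this changes $F$ by at most

$$
p\,\{2eb\log(2p)/k\}^k\le pe^{-k}<pa/4.
$$

Outside the two exceptional events, thresholding the resulting polynomial at $(\mathbb E_1F+\mathbb E_2F)/2$ gives the correct class. We have proved the following lower bound.

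**Theorem 3.1.** *For every $p\ge1$ and $N\ge2$, there is a pair in $\mathcal S_p(3)$, with both classes centered and of covariance $I$, that has the following properties.*

*(i) The classes have the same moments up to degree $N$. Thus $\lambda_1=\dots=\lambda_N=0$, and the discriminants $f_1,\dots,f_N$ are constant.*

*(ii) The Bayes error is at most $\frac12\exp(-cp/\log^4N)$, and*

$$
\delta_N\ge\tfrac14\big\{1-\exp(-cp/\log^4N)\big\}.
$$

*(iii) A sum of $p$ Fourier features has Rayleigh quotient at least $cp/\log^4N$. Some polynomial classifier of degree at most $C\log N\log(2p)$ has error rate at most $2\exp(-cp/\log^4N)+C/p$.*

### 3.2 Approximation of the Gaussian Discriminant

We first approximate $\eta$ by the Gaussian convolution of a bounded function. We then replace the Gaussian density by a band-limited one, and approximate the resulting function by a polynomial.

#### 3.2.1 Gaussian Smoothing

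Fix a pair in $\mathcal S_p(L)$ with $L\ge1$. For $0<t\le1$, define

$$
g_{l,t}=g_l*\gamma_t=e^{-V_{l,t}},\quad m_t=\frac{g_{1,t}+g_{2,t}}2,\quad
\ell_t=V_{2,t}-V_{1,t},\quad\eta_t=\frac1{1+e^{-\ell_t}}.
$$

Thus $\eta_t$ is the posterior probability of class 1 given $X+\sqrt tZ$.

Smoothing preserves the Hessian bounds. The function $V_{l,t}$ is convex by Prékopa's theorem. Also, $e^{L|x|^2/2}g_{l,t}(x)$ is a mixture of the log-convex functions $x\mapsto e^{L|x|^2/2}g_l(x-z)$, so it is log-convex by Hölder's inequality. Hence $\nabla V_{l,t}$ is $L$-Lipschitz. Since $\mathbb E_l\nabla V_{l,t}(X+\sqrt tZ)=0$ and $\mathbb E_l|X+\sqrt tZ|\le2\sqrt p$, we obtain

$$
0\preceq\nabla^2V_{l,t}\preceq LI,\qquad|\nabla V_{l,t}(x)|\le L(|x|+2\sqrt p). \tag{11}
$$

Both $m_t$ and $\eta_tm_t$ solve the heat equation, so $\partial_t\eta_t=\frac12\Delta\eta_t+(\nabla\log m_t)^T\nabla\eta_t$, where $\Delta$ is the Laplacian. This is the evolution of conditional expectations studied by Klartag and Putterman (2023). It yields

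$$
\partial_t(\gamma_t*\eta_t)=\gamma_t*D_t,\qquad D_t=\Delta\eta_t+(\nabla\log m_t)^T\nabla\eta_t. \tag{12}
$$

Differentiation under the integral and integration by parts are justified because, by (11), the derivatives of $\eta_t$ involved grow at most quadratically, uniformly in $t$.

A term-by-term estimate of $D_t$ would be of order $p$, whereas we need order $\sqrt p$. To obtain this, we express $D_t$ through the class operators $\mathcal L_lh=\Delta h-\nabla V_{l,t}^T\nabla h$. Observe that

$$
\nabla\log m_t=-\eta_t\nabla V_{1,t}-(1-\eta_t)\nabla V_{2,t},\qquad
|\nabla\ell_t|^2=\mathcal L_1\ell_t-\mathcal L_2\ell_t.
$$

The chain rule therefore gives

$$
\begin{aligned}
D_t&=\eta_t(1-\eta_t)\big\{\eta_t\mathcal L_1\ell_t+(1-\eta_t)\mathcal L_2\ell_t+(1-2\eta_t)|\nabla\ell_t|^2\big\}\\
&=\eta_t(1-\eta_t)\big\{(1-\eta_t)\mathcal L_1\ell_t+\eta_t\mathcal L_2\ell_t\big\}.
\end{aligned}
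$$

In particular, $D_t^2\le\eta_t(\mathcal L_1\ell_t)^2+(1-\eta_t)(\mathcal L_2\ell_t)^2$, so

$$
\int D_t^2m_t\le\frac12\sum_{l=1}^2\int(\mathcal L_l\ell_t)^2g_{l,t}.
$$

Each operator is now paired with its own log-concave density. The integrated Bochner formula (see Bakry, Gentil and Ledoux 2014) states that

$$
\int(\mathcal L_lh)^2g_{l,t}=\int\big\{\|\nabla^2h\|_F^2+\nabla h^T\nabla^2V_{l,t}\nabla h\big\}g_{l,t}
$$

for smooth compactly supported $h$, where $\|\cdot\|_F$ is the Frobenius norm. It extends to $h=\ell_t$ by smooth cutoffs and dominated convergence, using (11). Also by (11), $\|\nabla^2\ell_t\|_F^2\le L^2p$ and $\int|\nabla\ell_t|^2g_{l,t}\le CL^2p$. Jensen's inequality now gives

$$
\|\gamma_t*D_t\|^2\le\int D_t^2m_t\le CL^3p.
$$

The densities $g_l$ are bounded, positive and continuous, so $\gamma_t*\eta_t\to\eta$ pointwise as $t\to0$. Integrating (12) and applying Minkowski's inequality proves the next statement.

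**Proposition 3.2.** *For every pair in $\mathcal S_p(L)$ with $L\ge1$, and every $0<s\le1$,*

$$
\|\eta-\gamma_s*\eta_s\|\le CL^{3/2}s\sqrt p.
$$

#### 3.2.2 Band-Limited and Polynomial Approximation

In this subsection the classes may be any standardized log-concave pair. Complex-analytic approximation of band-limited functions under exponential tails is a known technique; see Koehler and Wu (2025). We need a version that serves both classes at once and loses little in the dimension.

Define a norm adapted to the classes, and its dual norm, by

$$
\nu(\xi)=\frac1p\max_l(\mathbb E_l|\xi^TX|^p)^{1/p},\qquad\nu^*(x)=\max_{\nu(\xi)\le1}\xi^Tx.
$$

The class means have Euclidean norm at most one, so (3) and (5) imply

$$
\nu(\xi)\le C|\xi|,\qquad\mathbb E\nu(Z)\le C\log^2(2p). \tag{13}
$$

Suppose $\nu(\xi)\le1$. Then $\mathbb E_l|\xi^TX|^k$ is at most $p^k$ for $k\le p$, and at most $(Ck)^k$ for $k>p$ by (3). Summing the exponential series gives $\mathbb E\exp(2c_0|\xi^TX|)\le e^p+1$ for a small absolute constant $c_0$. The unit ball of $\nu$ has a $1/2$-net with at most $5^p$ points, and $\nu^*(x)$ is at most twice the maximum of $\xi^Tx$ over the net. Hence

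$$
\mathbb E\exp\{c_0\nu^*(X)\}\le5^p(e^p+1)\le e^{3p}. \tag{14}
$$

Next we construct a band-limited density close to $\gamma_1$. Fix $0<\alpha\le1$ and put $M=C_1\log^2(2p/\alpha)$, where $C_1$ is a large absolute constant. The unitary Fourier transform of $\sqrt{\gamma_1}$ is $\phi(\xi)=(2/\pi)^{p/4}e^{-|\xi|^2}$, and $\phi^2$ is the density of $Z/2$. Let

$$
\chi(\xi)=\min\big\{1,\,(2-\nu(\xi)/M)_+\big\}.
$$

By (13), $|\nabla\chi|\le1$ almost everywhere. Let $\psi_0$ be the inverse unitary transform of $\chi\phi$, which is real and even. Write $\|h\|_*^2=\int(1+|z|^2)h(z)^2dz$. Plancherel's theorem, the Cauchy–Schwarz inequality and Gaussian concentration for the Lipschitz function $\nu$ give

$$
\theta^2:=\|\psi_0-\sqrt{\gamma_1}\|_*^2\le\mathbb E\big[(3+2|Z|^2)\mathbf 1\{\nu(Z)>2M\}\big]\le Cp\,e^{-cM^2}.
$$

By increasing $C_1$, we can make $\theta$ smaller than any prescribed absolute multiple of $\alpha/p$.

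Let $\psi$ be $\psi_0$ normalized so that $\kappa=\psi^2$ is a probability density. Since $\|\sqrt{\gamma_1}\|_*=\sqrt{1+p}$, we have $\|\psi-\sqrt{\gamma_1}\|_*\le C\theta\sqrt p$. Thus

$$
\int(1+|z|^2)\,|\kappa-\gamma_1|\,dz\le\|\psi-\sqrt{\gamma_1}\|_*\,\|\psi+\sqrt{\gamma_1}\|_*\le C\theta p\le\alpha. \tag{15}
$$

Put $\kappa_s(z)=s^{-p/2}\kappa(z/\sqrt s)$. For a measurable function $A$ with $|A|\le1$, let

$$
T(x)=(\kappa_s*A)(x)=\int\psi(x/\sqrt s-z)^2A(\sqrt sz)\,dz.
$$

The transform of $\psi$ is supported in $\{\nu\le2M\}$. Its complex translates therefore form an entire $L^2$-valued function, and Plancherel's theorem gives $\int|\psi(z+iy)|^2dz\le e^{4M\nu^*(y)}$. It follows that $T$ is entire on $\mathbb C^p$, with

$$
|T(x+iy)|\le\exp\{4M\nu^*(y)/\sqrt s\}. \tag{16}
$$

Now choose

$$
\sqrt s=\frac{8\pi M}{c_0\log N},\qquad\tau(w)=\frac4{\log N}\operatorname{artanh}w,\qquad w_0=\frac{\sqrt N-1}{\sqrt N+1}.
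$$

Then $\tau(0)=0$, $\tau(w_0)=1$, and $|\operatorname{Im}\tau(w)|<\pi/\log N$ on the unit disk. For $x\in\mathbb R^p$, expand

$$
T(\tau(w)x)=\sum_{k\ge0}q_k(x)w^k,\qquad|w|<1.
$$

Because $\tau(0)=0$, the coefficient $q_k$ involves only the Taylor terms of $T$ of degree at most $k$. It is thus a real polynomial of degree at most $k$. By (16) and Cauchy's estimate, $|q_k(x)|\le e^{c_0\nu^*(x)/2}$, and so $\|q_k\|\le e^{3p/2}$ by (14). Since $1-w_0\ge N^{-1/2}$,

$$
\Big\|T-\sum_{k\le N}w_0^kq_k\Big\|\le e^{3p/2}\frac{w_0^{N+1}}{1-w_0}\le\sqrt N\,e^{3p/2-\sqrt N}.
$$

The last expression is at most $e^{-\sqrt N/4}$ when $N\ge36p^2$. With $C_2=(8\pi C_1/c_0)^2$, the conclusion reads as follows.

**Proposition 3.3.** *Consider a standardized log-concave pair. Let $0<\alpha\le1$, $N\ge36p^2$, and*

$$
s=C_2\,\frac{\log^4(2p/\alpha)}{\log^2N}. \tag{17}
$$

*There is an even probability density $\kappa$ satisfying (15) such that, for every measurable $A$ with $|A|\le1$:*

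*(i) The distance in $L^2(\mathbb P)$ from $\kappa_s*A$ to $\mathcal P_N$ is at most $e^{-\sqrt N/4}$.*

*(ii) Consequently, the distance from $\gamma_s*A$ to $\mathcal P_N$ is at most $\alpha+e^{-\sqrt N/4}$.*

#### 3.2.3 Rate of Approximation

Return to a pair in $\mathcal S_p(L)$. Take $\alpha=1/p$ and $s$ as in (17), and suppose for now that $N\ge36p^2$ and $s\le1$. It remains to compare $\gamma_s*\eta_s$ with $\kappa_s*\eta_s$.

By (11), the operator norm of $\nabla^2\eta_s(x)$ is at most $L+|\nabla\ell_s(x)|^2\le CL^2(|x|^2+p)$. Hence

$$
|\eta_s(x+z)+\eta_s(x-z)-2\eta_s(x)|\le CL^2(|x|^2+p)|z|^2.
$$

For $|z|\le1$ this is Taylor's theorem, and for $|z|>1$ it holds because the left side is at most 2. The function $\kappa_s-\gamma_s$ is even and has integral zero, so (15) gives

$$
|(\kappa_s-\gamma_s)*\eta_s(x)|\le CL^2(|x|^2+p)\,s/p.
$$

By (3), $(\mathbb E|X|^4)^{1/2}\le Cp$. The right side therefore has norm at most $CL^2s$. Combining this with Propositions 3.2 and 3.3(i), we obtain

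$$
\sqrt{\delta_N}\le CL^{3/2}s\sqrt p+CL^2s+e^{-\sqrt N/4}\le CL^2\,\frac{\sqrt p\,\log^4(2p)}{\log^2N}.
$$

If $N<36p^2$ or $s>1$, the last expression exceeds one when $C$ is large enough, so the final bound holds in these cases too. Together with Theorem 3.1, this proves our main result.

**Theorem 3.4.** *Let $L\ge3$.*

*(i) For all $p\ge1$ and $N\ge2$,*

$$
c\min\Big\{1,\frac p{\log^4N}\Big\}\le\sup_{\mathcal S_p(L)}\delta_N\le CL^4\,\frac{p\log^8(2p)}{\log^4N}.
$$

*(ii) For every $0<\varepsilon<1/4$ and all sufficiently large $p$,*

$$
c_\varepsilon\,p^{1/4}\le\log N_\varepsilon(\mathcal S_p(L))\le C_{\varepsilon,L}\,p^{1/4}\log^2p.
$$

## 4 Classes with Nonsmooth Densities

This section shows that corners in the log-densities increase the required degree. Section 4.1 gives a bound that needs no smoothness. Sections 4.2 and 4.3 apply it to the families $\mathcal I_p(L)$ and $\mathcal A_p$.

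### 4.1 A Bound through Total Variation

The functions $g_{l,s}$ and $\eta_s$ are defined for any pair, and $\eta_s(X+\sqrt sZ)=\mathbb E[\eta(X)\mid X+\sqrt sZ]$. Jensen's inequality and orthogonality give

$$
\|\eta-\gamma_s*\eta_s\|^2\le\mathbb E\{\eta(X)-\eta_s(X+\sqrt sZ)\}^2
=\frac12\int\Big\{\frac{g_1^2}{g_1+g_2}-\frac{g_{1,s}^2}{g_{1,s}+g_{2,s}}\Big\}.
$$

The map $(x,y)\mapsto x^2/(x+y)$ is 1-Lipschitz in each variable on the nonnegative quadrant. Under the conditions of Proposition 3.3, we conclude that

$$
\sqrt{\delta_N}\le\Big\{\max_l\int|g_l-g_{l,s}|\Big\}^{1/2}+\alpha+e^{-\sqrt N/4}. \tag{18}
$$

### 4.2 Independent Coordinates

**Lower bound.** Let $h_0(x)=e^{-2|x|}$ be a Laplace density. For $0<r\le1/10$, flatten its peak by setting

$$
h_r(x)=\frac{e^{-2\max(|x|,r)}}{1-\zeta},\qquad\zeta=\int(e^{-2|x|}-e^{-2r})_+\,dx\le2r^2.
$$

Let $g_1$ and $g_2$ be the $p$-fold products of $h_r$ and $h_0$, respectively. This pair belongs to $\mathcal I_p(2)$. For $|x|\le r/2$, we have $h_0\ge1/2$ and $h_r/h_0\le e^{-r}/(1-2r^2)\le1-r/2$. Thus $\frac12\int(\sqrt{h_r}-\sqrt{h_0})^2\ge r^3/64$, and

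$$
\rho\le e^{-pr^3/64}. \tag{19}
$$

To bound $\lambda_N$, define a real even function $J$ by $\hat J(\xi)=1-\tanh^{2N}(\xi/8)$. By (7),

$$
|\hat J(\xi)|\le\min\{2,\,4Ne^{-|\operatorname{Re}\xi|/4}\}\qquad\text{for }|\operatorname{Im}\xi|\le2\pi.
$$

Plancherel's theorem on the lines $\operatorname{Im}\xi=\pm1$ gives $\int J(y)^2e^{2|y|}dy\le C\log N$. The function $J$ has integral one, and its moments of orders $1,\dots,N$ vanish. Hence $q=q*J$ for every univariate polynomial $q$ of degree at most $N$, and the Cauchy–Schwarz inequality yields

$$
\max_{|x|\le1}q(x)^2\le C\log N\int q^2h_0.
$$

In particular, if $\int qh_0=0$ and $\int q^2h_0=1$, then

$$
\Big|\int qh_r\Big|\le\frac\zeta{1-\zeta}\max_{|x|\le r}|q(x)|\le Cr^2\sqrt{\log N}.
$$

Let $e_0=1,e_1,\dots$ be the orthonormal polynomials of $h_0$, and put $\beta_k=\int e_kh_r$. The last display says that $\sum_{k=1}^N\beta_k^2\le Cr^4\log N$. We now use a standard low-degree likelihood ratio calculation (see Kunisky, Wein and Bandeira 2019). Expanding $f\in\mathcal P_N$ in the products $\prod_ie_{j_i}(x_i)$ and applying the Cauchy–Schwarz inequality gives

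$$
(\mathbb E_1f-\mathbb E_2f)^2\le\Big\{\Big(1+\sum_{k=1}^N\beta_k^2\Big)^p-1\Big\}\operatorname{Var}_2f.
$$

Therefore

$$
\lambda_N\le2\{\exp(Cpr^4\log N)-1\}. \tag{20}
$$

Given $\varepsilon$, choose $r=\{64\log(1/\varepsilon)/p\}^{1/3}$, which is admissible for large $p$. Then $\rho\le\varepsilon$ by (19), and $\lambda_N\le\varepsilon$ by (20) whenever $\log N\le c_\varepsilon p^{1/3}$. By (1) and (2), these bounds imply $\delta_N>1/4-\varepsilon$. Running the same argument with $1/4-\varepsilon$ in place of $\varepsilon$ gives a pair with $\delta_N>\varepsilon$.

**Upper bound.** Let $g=e^{-V}$ be a univariate density with $V$ convex and $L$-Lipschitz, and suppose $L^2s\le1$. Put $d(x)=\mathbb EV(x+\sqrt sZ)-V(x)$. Since $|V(x+\sqrt sZ)-V(x)|\le L\sqrt s|Z|$, expansion of the exponential gives

$$
\Big|\frac{(g*\gamma_s)(x)}{g(x)}-1+d(x)\Big|\le CL^2s.
$$

We have $0\le d\le L\sqrt s$ and $g\le\frac12\int|g'|\le L/2$. Moreover, $\int d\le Ls$, because

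$$
\int\{V(x+z)+V(x-z)-2V(x)\}\,dx=z^2\{V'(\infty)-V'(-\infty)\}\le2Lz^2.
$$

It follows that the chi-square divergence $\int(g*\gamma_s-g)^2/g$ is at most $CL^3s^{3/2}$. One plus this divergence is multiplicative over products. Thus every pair in $\mathcal I_p(L)$ satisfies

$$
\Big(\int|g_l-g_{l,s}|\Big)^2\le\exp(CpL^3s^{3/2})-1.
$$

Take $\alpha=\sqrt\varepsilon/3$ in (18). Its first term is at most $\alpha$ when $s\le c_{\varepsilon,L}p^{-2/3}$. By (17), this holds when $\log N\ge C_{\varepsilon,L}p^{1/3}\log^2(2p)$. The same condition ensures that $N\ge36p^2$ and $e^{-\sqrt N/4}\le\alpha$, so $\delta_N\le\varepsilon$. The two bounds identify the exponent for this family.

**Theorem 4.1.** *Let $L\ge2$ and $0<\varepsilon<1/4$. The following hold for all sufficiently large $p$.*

*(i) Some pair in $\mathcal I_p(L)$ has Bayes error at most $\varepsilon$, while $\lambda_N\le\varepsilon$ for every $N\le\exp(c_\varepsilon p^{1/3})$.*

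*(ii) The required degree satisfies*

$$
c_\varepsilon\,p^{1/3}\le\log N_\varepsilon(\mathcal I_p(L))\le C_{\varepsilon,L}\,p^{1/3}\log^2p.
$$

### 4.3 Arbitrary Log-Concave Classes

Take any pair in $\mathcal A_p$, and transform it so that the mixture has mean zero and covariance $I/2$. Fix $0<\sigma\le1/2$. Let $\alpha$, $N$ and $s$ be as in Proposition 3.3, and suppose $s\le\sigma^2$. There are two cases.

**Both class covariances are at least $\sigma^2I$.** We use the estimate

$$
\int|g_l-g_{l,s}|\le Cp\sqrt s/\sigma, \tag{21}
$$

which is due in essence to Eldan and Klartag (2011). For completeness we give a proof. By translation, and by convolving with $\gamma_t$ and letting $t\to0$ afterwards, we may assume that the density $g=e^{-V}$ is centered, smooth and positive. Let $X$ and $X'$ be independent with density $g$.

Integration by parts gives $\mathbb E[\nabla V(X)^T(X-y)]=p$ for every $y$. Taking $y$ to be a minimizer of $V$ and using convexity, we get $\mathbb EV(X)-\min V\le p$. Convexity also gives

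$$
\nabla V(X)^TX'\le\{V(X')-\min V\}+\{V(0)-V(X)+\nabla V(X)^TX\}.
$$

Both terms in braces are nonnegative. Each has mean at most $p$, the second because $V(0)\le\mathbb EV(X)$. Given $X$, the left side is centered and log-concave, so by (3) its positive part has conditional mean at least $c\sigma|\nabla V(X)|$. Hence $\int|\nabla g|\le Cp/\sigma$. Averaging the inequality $\int|g(x)-g(x-z)|\,dx\le\int|z^T\nabla g|$ over $z=\sqrt sZ$ proves (21). By (18),

$$
\sqrt{\delta_N}\le(Cp\sqrt s/\sigma)^{1/2}+\alpha+e^{-\sqrt N/4}. \tag{22}
$$

**One class has a direction of small variance.** By symmetry, suppose that $\operatorname{Var}_1(u^TX)<\sigma^2$ for a unit vector $u$. Let $\mu_1=\mathbb E_1X$ and $W=u^T(X+\sqrt sZ-\mu_1)$. Then $\mathbb E_1W^2\le2\sigma^2$. Since the mixture has variance $1/2$ in the direction $u$, we also have $\mathbb E_2W^2\ge1-\sigma^2\ge3/4$.

Let $A$ be the indicator of the slab $\{x:|u^T(x-\mu_1)|\le\sigma^{2/3}\}$. Chebyshev's inequality for class 1 and (4) for class 2 give

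$$
\mathbb E\{Y-(\gamma_s*A)(X)\}^2\le\Pr\{Y\ne A(X+\sqrt sZ)\}\le C\sigma^{2/3}.
$$

Since $\delta_N\le\mathbb E\{Y-q(X)\}^2$ for every $q\in\mathcal P_N$, Proposition 3.3(ii) yields

$$
\sqrt{\delta_N}\le C\sigma^{1/3}+\alpha+e^{-\sqrt N/4}. \tag{23}
$$

Now take $\alpha=\sqrt\varepsilon/3$, and choose $\sigma$ so that the first term in (23) is at most $\alpha$. If $\log N\ge C_\varepsilon p\log^2(2p)$, then $N\ge36p^2$, $s\le\sigma^2$, and every term on the right of (22) and (23) is at most $\alpha$. Since $\mathcal I_p(2)\subset\mathcal A_p$, Theorem 4.1 supplies a lower bound, and we arrive at the last result.

**Theorem 4.2.** *For every $0<\varepsilon<1/4$ and all sufficiently large $p$,*

$$
c_\varepsilon\,p^{1/3}\le\log N_\varepsilon(\mathcal A_p)\le C_\varepsilon\,p\log^2p.
$$

## 5 Discussion

For log-concave classes, the polynomial discriminants converge to the Gaussian discriminant uniformly in each dimension. The degree needed for a uniform guarantee is nevertheless exponential in a power of the dimension. That power is $1/4$ when the log-densities have bounded Hessians, and $1/3$ for independent coordinates with Lipschitz log-densities. These are worst-case statements with unoptimized constants, and they do not conflict with the good behavior observed for particular normal classes.

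The results limit what can be inferred from the increments of $\lambda_N$. In Theorem 3.1, all increments can vanish up to degree $\exp(c_\varepsilon p^{1/4})$ while the Bayes error is below $\varepsilon$. Part (iii) of that theorem locates the difficulty in the Rayleigh quotient. For large $p$, a polynomial of degree $O(p^{1/4}\log p)$ already classifies well, but its two class means are equal, so KDA assigns it the value zero. By contrast, $p$ Fourier features with suitably chosen frequencies reveal the class difference.

Two gaps remain. We do not know whether the factor $\log^8(2p)$ in Theorem 3.4 can be removed. We have also not determined the exponent for arbitrary log-concave classes, which Theorem 4.2 places between $1/3$ and $1$. By Theorem 4.1, an example that improves on $1/3$ would need dependent coordinates or marginal log-densities that are not uniformly Lipschitz.
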